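# Triply exponential bounds in the finite de Finetti theorem for conditional models

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Bock, Van Camp, Diniz and de Cooman represented both finite and countable partially exchangeable sets of desirable gambles, in a way that retains all conditional models. We determine how far apart these two representations are. For a fixed sample of finite-valued variables, let $N^*(\epsilon)$ be the least sequence length at which every finite model can be replaced by a countable one, with an error of at most $\epsilon$ in all conditional lower previsions of $[0,1]$-valued gambles on the sample. If the sample consists of two tosses of each of two coins and one toss of each of $g-2\ge2$ others, then $N^*(\epsilon)=(1/\epsilon)^{2^{\Theta(2^g)}}$ for all $\epsilon<1/2$. Without conditioning, length $2/\epsilon$ suffices. The lower bound already holds for predictions of one toss, given observations of positive probability. For fixed possibility spaces, $n\to\infty$ sampled variables per group and $\epsilon\le1/20$, the exponent of $1/\epsilon$ is $n^{\Theta(1)}$ if the parameter space has dimension $d\le2$, and $n^{\Theta(n^{d-2})}$ if $d\ge3$.

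*Keywords:* Partial exchangeability; Sets of desirable gambles; Conditional lower previsions; Finite de Finetti theorem; Bernstein coherence

## 1. Introduction

Our aim is to find out how long partially exchangeable sequences must be before they can be treated as infinite, when conditional beliefs are to be preserved along with unconditional ones. We prove lower bounds on this length, and an upper bound with the same order of growth. All our variables are finite-valued, and all our bounds concern the worst case.

Partial exchangeability [2] says that the order of the variables within each of $g$ groups is irrelevant. Real populations are finite, so a countable model is an idealisation, and its usual justification is a finite de Finetti theorem. If we sample $n_i$ of the $N$ variables in group $i$, then any partially exchangeable law for the sample is within
$$\frac{1}{2N}\sum_{i=1}^g n_i(n_i-1) \tag{1}$$
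of a countably partially exchangeable one, in total variation. This follows by comparing sampling with and without replacement in each group [5,6]. The bound says nothing, however, about what happens after conditioning on an improbable event.

Sets of desirable gambles are well suited to that question, because they can be conditioned on any non-empty event. De Bock et al. [1], extending the work of de Cooman and Quaeghebeur [3], proved a finite and a countable representation theorem for them, and emphasised that their representations determine all conditional models. It is therefore natural to ask whether these two theorems can be linked by a bound like (1) that covers the conditional models too.

We show that they can, but only at an enormous price. Consider eight tosses of six coins, two of which are tossed twice. There is a partially exchangeable probability on sequences of length $2^{8192}$ from which every countable model differs by more than $0.49$ in some prediction of a single toss. For $g$ coins, the required length is triply exponential in $g$ (Theorem 3), and a triply exponential length is sufficient (Theorem 7). If the groups are fixed and the sample grows, the required length depends sharply on the dimension of the parameter space, with a transition between dimensions two and three (Theorem 8).

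The bound (1) has been strengthened in several directions. For a single group, sharp results are available in total variation [6] and in relative entropy [7,8]. Recently, Ye, Bergh and Datta [9] obtained a pointwise inequality $(1-kn/N)P\le Q$, where $P$ is the law of $n$ variables with $k$ possible values and $Q$ is a mixture of independent and identically distributed laws. That inequality is one-sided, and does not control conditional probabilities uniformly in the conditioning event. The de Finetti theorems for conditional distributions in Refs. [10,11] concern the outputs of a channel given its inputs, which is a different problem. We know of no earlier bounds for the problem studied here.

Three of our ingredients have a history of their own. Describing conditional probabilities by successive layers is standard [12,13]. The strata in Section 5, and Lemma 10, come from Handelman's work on eventually positive polynomials [14]; see also Castle, Powers and Reznick [15], who bound the Pólya exponent of an individual form with zeros. Repeated squaring is a familiar source of lower bounds in real algebraic geometry [16]. What we add is a way of forcing exponentially many squarings through coarse conditional probabilities on a small sample, and an approximation argument showing that nothing substantially worse can occur.

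Section 2 recalls the framework, and Section 3 defines the approximation problem. Section 4 contains the lower bounds. In Section 5 we give the upper bound, compare it with the lower bounds, and show that it depends on the notion of Bernstein coherence used in Ref. [1]. Section 6 lists some open questions. The proofs are collected in Appendix A.

## 2. Partially exchangeable sets of desirable gambles

### 2.1. Finite and countable models

Let $G=\{1,\dots,g\}$. The variables $X_{i1},X_{i2},\dots$ of group $i\in G$ take values in a finite set $\mathcal X_i$ with at least two elements, called *categories*. We regard the sets $\mathcal X_i$ as disjoint and write
$$K:=\bigcup_{i\in G}\mathcal X_i,\qquad d:=|K|-g,\qquad \Omega_N:=\prod_{i\in G}\mathcal X_i^N.$$

A *gamble* is a real function of finitely many of the variables, and $\mathbb I_B$ is the indicator of an event $B$. A set $\mathcal D$ in a linear space of gambles is *coherent* if it excludes $0$, contains every non-zero non-negative gamble of that space, and is closed under addition and positive scaling. Let $\mathcal I$ be the linear span of the gambles $f-f\circ\pi$, where $f$ is in the space and $\pi$ permutes finitely many of its variables within their groups. Then $\mathcal D$ is *partially exchangeable* if $\mathcal D+\mathcal I\subseteq\mathcal D$.

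**Definition 1** *(Models).* An *$N$-model* is a coherent, partially exchangeable set of gambles on $\Omega_N$. An *$\infty$-model* is a coherent, partially exchangeable set in the space of all gambles that depend on finitely many variables.

### 2.2. Polynomial representation

Let $\Sigma_G$ be the set of those $\theta\in\mathbb R_{\ge0}^K$ whose components sum to one in every group. This parameter space has dimension $d$. For $m\in\mathbb Z_{\ge0}^K$, we write $\theta^m:=\prod_{x\in K}\theta_x^{m_x}$. For a gamble $f$, let $\mathrm{Mn}(f)(\theta)$ be its expectation when the variables are independent and each category $x$ has probability $\theta_x$.

A set of polynomial functions on $\Sigma_G$ is *Bernstein coherent* if it excludes $0$, contains every monomial $\theta^m$, and is closed under addition and positive scaling.

**Theorem 1** *(Countable representation; see [1, Theorem 22]).* *The $\infty$-models are exactly the sets $\{f:\mathrm{Mn}(f)\in\mathcal H\}$ with $\mathcal H$ Bernstein coherent. The model determines its polynomial representation $\mathcal H$.*

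### 2.3. Conditional lower previsions

For a model $\mathcal D$ and a non-empty event $B$ that depends on finitely many of its variables, define
$$\underline P_{\mathcal D}(f|B):=\sup\{\mu\in\mathbb R:\mathbb I_B(f-\mu)\in\mathcal D\}.$$
By coherence, every $\mu$ below this supremum belongs to the set on the right. The functional is monotone in $f$ and commutes with adding constants. We abbreviate $\underline P_{\mathcal D}(\mathbb I_A|B)$ to $\underline P_{\mathcal D}(A|B)$.

A partially exchangeable probability $P$ on $\Omega_N$, which we identify with its expectation operator, gives rise to the $N$-model
$$\mathcal D_P:=\{f:P(f)>0\}\cup\Big\{f:P(f)=0\text{ and }\sum_{\omega\in\Omega_N}f(\omega)>0\Big\}.$$
It satisfies $\underline P_{\mathcal D_P}(f|B)=P(f|B)$ whenever $P(B)>0$.

An *observation* is an event that fixes the values of finitely many variables, possibly none. The following consequence of Ref. [1] describes an $\infty$-model after an observation.

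**Proposition 2.** *For every $\infty$-model $\mathcal D'$ and observation $E$, there is a non-empty set $\mathcal M_E$ of Borel probability measures on $\Sigma_G$ such that*
$$\underline P_{\mathcal D'}(f|E)=\min_{\nu\in\mathcal M_E}\int\mathrm{Mn}(f)\,d\nu$$
*for all gambles $f$ that do not depend on the variables fixed by $E$.*

## 3. Approximating finite models by countable ones

Fix positive integers $n_G=(n_1,\dots,n_g)$. The *sample* consists of the variables $X_{ij}$ with $j\le n_i$, and takes values in $\Omega:=\prod_{i\in G}\mathcal X_i^{n_i}$. Let $T(\omega)\in\mathbb Z_{\ge0}^K$ count how often each category occurs in $\omega\in\Omega$. We write $\mathcal N:=T(\Omega)$ and $M:=|\mathcal N|$.

**Definition 2** *(Conditional distance and required length).* For two models that both cover the sample, let
$$\operatorname{dist}(\mathcal D,\mathcal D'):=\max_{\emptyset\ne B\subseteq\Omega}\ \sup_{f:\Omega\to[0,1]}\big|\underline P_{\mathcal D}(f|B)-\underline P_{\mathcal D'}(f|B)\big|.$$
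The *required length* $N^*(\epsilon)$ is the least $N\ge\max_i n_i$ such that every $N$-model is at distance at most $\epsilon$ from some $\infty$-model.

Theorem 7 will show that this number is finite. Marginals of finite models are again finite models, so every length beyond $N^*(\epsilon)$ has the same property.

**Running example.** Take two coins, with $n_G=(2,2)$, and write $y$ and $z$ for their chances of heads. Let $P$ put exactly one head among the $N$ tosses of each coin, at independent uniform positions. It is then possible to see one head on each coin, and impossible to see two heads on the same coin.

For any prior $\nu$, on the other hand,
$$\int y^2\,d\nu+\int z^2\,d\nu\ge2\int yz\,d\nu. \tag{2}$$
So a countable model can imitate this feature of $P$ only by giving probability zero to a head on each coin. In this example that costs little, since the event has probability of order $N^{-2}$. Our main lower bounds come from closing off this way out. □

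## 4. Lower bounds

### 4.1. Many groups

The first result restricts attention to ordinary predictions. The conditioning event is an observation of positive probability, and the event to be predicted concerns a single toss.

**Theorem 3** *(Triply exponential lower bound).* *Consider $g\ge4$ binary groups, with $n_G=(2,2,1,\dots,1)$. Let $0<\epsilon<1/2$ and*
$$2\le N<(1/\epsilon)^{2^{2^{g-2}-3}}.$$
*Then there is a partially exchangeable probability $P$ on $\Omega_N$ with the following property. For every $\infty$-model $\mathcal D'$, there are an observation $E$ on part of the sample, with $P(E)>0$, and an event $A$ that fixes one further variable of the sample, such that*
$$\underline P_{\mathcal D'}(A|E)<P(A|E)-\epsilon.$$
*In particular, $N^*(\epsilon)\ge(1/\epsilon)^{2^{2^{g-2}-3}}$.*

The threshold $1/2$ cannot be raised for such predictions, because treating all tosses as fair and independent never produces a larger error. For lengths up to $2^{2^{2^{g-2}-3}}$, the best countable approximation therefore has the same worst-case error as a model that ignores both $P$ and the data.

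In the construction, the last $g-2$ coins select one of $2^{g-2}$ scenarios for the first two. A prior that gives positive probability to $yz$ also gives positive probability to $y^2z$ and $yz^2$. Each scenario uses this fact to square the smallest probability that the countable model is forced to regard as non-zero. The last scenario is essentially the running example.

### 4.2. Many variables per group

If the groups are fixed, the scenarios can instead be labelled by the numbers of occurrences of rare categories. This requires two dimensions for the labels and one for taking powers.

**Theorem 4** *(Lower bound in dimension at least three).* *Suppose that $d\ge3$ and that $n_i=n\ge4$ for all $i\in G$. Let*
$$r:=\lfloor n/2\rfloor\quad\text{and}\quad J:=\binom{r+d-2}{d-2}-1.$$
*Then $N^*(\epsilon)\ge(1/\epsilon)^{r^J/2}$ for all $0<\epsilon<1/2$.*

This applies to three coins, and also to a single exchangeable sequence with four categories. In both cases the exponent is $r^r/2$. Unlike Theorem 3, the result uses conditioning events that need not be observations. So does the next, weaker bound, which holds in every dimension.

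**Proposition 5.** *If $n_i=n\ge11$ for all $i\in G$ and $0<\epsilon\le1/20$, then $N^*(\epsilon)>(2\epsilon)^{-\lfloor(n-7)/4\rfloor}$.*

## 5. A matching upper bound

### 5.1. Layered models

We first need a supply of $\infty$-models whose conditional lower previsions are known. For $Z\subseteq K$, let $m_Z$ denote the restriction of a count vector $m$ to $Z$.

**Definition 3** *(Strata and admissible functions).* Let $\emptyset\ne A\subseteq\mathcal N$, and let $Z\subseteq K$ omit at least one category of each group. A *$Z$-stratum* of $A$ is a set $S=\{m\in A:m_Z=a\}$, where $a$ is a componentwise minimal element of $\{m_Z:m\in A\}$. A function on $A$ is *admissible* if it is a finite non-negative combination of functions
$$m\mapsto\mathbb I_S(m)\prod_{x\notin Z}u_x^{m_x}, \tag{3}$$
where $S$ is a $Z$-stratum of $A$ and all $u_x>0$. Different terms may use different $Z$, $S$ and $u$.

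**Proposition 6.** *Let $C_1,\dots,C_k$ partition $\mathcal N$, and put $A_j:=C_j\cup\dots\cup C_k$. Let $q:\mathcal N\to\mathbb R_{>0}$ be such that $q\mathbb I_{C_j}$ is admissible on $A_j$ for every $j$. Then there is an $\infty$-model $\mathcal D'$ such that, for all gambles $f$ on $\Omega$ and all non-empty $B\subseteq\Omega$,*
$$\underline P_{\mathcal D'}(f|B)=\frac{\sum_{\omega\in B^\circ}q(T(\omega))f(\omega)}{\sum_{\omega\in B^\circ}q(T(\omega))}, \tag{4}$$
*where $B^\circ$ is the first non-empty set among $B\cap T^{-1}(C_1),\dots,B\cap T^{-1}(C_k)$.*

**Running example.** Describe a count vector by the numbers of heads on the two coins. Take $q=1$ and
$$C_1=\{(0,0)\},\qquad C_2=\{(1,0),(0,1)\},\qquad C_3=\{(1,1)\},$$
and let $C_4$ hold the remaining vectors. The first three layers are unions of singleton strata, with $Z$ consisting of the two categories 'heads'. The fourth is a stratum with $Z=\emptyset$. In the resulting $\infty$-model, one head on each coin has probability zero, yet is infinitely more probable than two heads on the same coin. □

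### 5.2. A finite de Finetti theorem for conditional models

Groups from which only one variable is sampled can be handled exactly, so we leave them out of two of our parameters. Assume that $\bar n:=\max_i n_i\ge2$. This is harmless for an upper bound, since enlarging the sample cannot decrease distances. Define
$$s:=\sum_{i:\,n_i\ge2}n_i,\qquad e:=\sum_{i:\,n_i\ge2}(|\mathcal X_i|-1),\qquad \kappa:=(s+1)^{e+1},$$
$$W:=\min\big\{M,\ 4^d(\bar n+1)^{\max\{d-2,0\}}\big\},\qquad \Lambda:=M(\kappa+1)^{W+1}.$$

**Theorem 7** *(Conditional approximation).* *Let $0<\epsilon\le1$ and $N\ge(12|\Omega|/\epsilon)^\Lambda$. Then every $N$-model is at distance at most $\epsilon$ from some $\infty$-model.*

The proof cuts the probabilities of the sample outcomes into layers. A cut has to avoid splitting a stratum, unless the contribution of that stratum is negligible. Avoiding one such stratum may force us to raise the cutting threshold to a power of about $\kappa$, and $W$ bounds the number of times this can happen.

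Combining Theorem 7 with Section 4 gives our main conclusion. Define the exponent $\ell(\epsilon)$ by $N^*(\epsilon)=(1/\epsilon)^{\ell(\epsilon)}$.

**Theorem 8** *(Growth of the required length).*

(i) *For $g\ge4$ binary groups, $n_G=(2,2,1,\dots,1)$ and $0<\epsilon<1/2$,*
$$\log\ell(\epsilon)=\Theta(2^g),$$
*with absolute implied constants.*

(ii) *Fix $g$ and the sets $\mathcal X_i$, and let $n_i=n$ for all $i\in G$. Then, as $n\to\infty$,*
$$\log\ell(\epsilon)=\begin{cases}\Theta(\log n)&\text{if }d\le2,\\ \Theta(n^{d-2}\log n)&\text{if }d\ge3,\end{cases}$$
*uniformly in $0<\epsilon\le1/20$.*

### 5.3. The role of Bernstein coherence

For unconditional lower previsions, the representation can be taken to be coherent in the ordinary sense [1, Theorem 23]. Call an $\infty$-model *ordinary* if its polynomial representation contains every non-zero polynomial function that is non-negative on $\Sigma_G$. Every prior $\nu$ with full support gives such a model, with $\mathcal H=\{h:\int h\,d\nu>0\}$.

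The difference between this requirement and Bernstein coherence was pointed out in Ref. [3]. For conditional approximation, it matters in every case except that of a single coin.

**Proposition 9.** *Suppose that $n_i\ge2$ for all $i\in G$. If $d=1$, the approximating model in Theorem 7 can be chosen to be ordinary. If $d\ge2$, then for every $N\ge\bar n$ some $N$-model is at distance at least $1/2$ from all ordinary $\infty$-models.*

## 6. Conclusions

The countable representation of Ref. [1] approximates the finite one uniformly over all conditioning events in a fixed sample. When $d\ge2$ and at least two variables are sampled per group, ordinary coherence does not have this property. The rate of approximation, however, is nothing like that in (1), and Theorem 8 shows that the loss is unavoidable.

This is relevant to the programme, proposed in Ref. [1], of combining partial exchangeability with local expert assessments. Theorem 3 exhibits finitely many assessments about $g+2$ tosses that no countable model satisfies, although a finite model of triply exponential length satisfies them with a margin of almost $1/2$. Checking consistency at any practical length can therefore miss an inconsistency of the countable model.

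Some questions remain open. We have not determined the constants in Theorem 8, and in particular not the polynomial order of $\ell(\epsilon)$ when $d\le2$. Nor do we know whether the transition at $d=3$ persists if only observations are allowed as conditioning events.

## Appendix A. Proofs

**Proof of Proposition 2.** Consider the gambles $f$ on the variables not fixed by $E$ for which $\mathbb I_Ef\in\mathcal D'$. They form a coherent set. This set is partially exchangeable because $\mathbb I_E(f-f\circ\pi)=\mathbb I_Ef-(\mathbb I_Ef)\circ\pi$ whenever $\pi$ leaves the observed variables in place.

By [1, Proposition 2 and Theorem 23], its lower prevision is $\underline R\circ\mathrm{Mn}$ for a coherent lower prevision $\underline R$ on the polynomial functions. By the lower envelope theorem [4, Section 3.3.3], $\underline R$ is the pointwise minimum of a non-empty set of linear previsions. Each of these is integration against a Borel probability measure, by the Stone–Weierstrass and Riesz theorems. □

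**Proof of Theorem 3.** Let $J:=2^{g-2}-1$. Choose $t\in(\epsilon,1/2]$ with $N\le t^{-2^{J-2}}$, and put $t_j:=t^{2^j}$. Then $t_{j+1}=t_j^2$ and $t_{J-1}\le N^{-2}$. Also choose $\eta>0$ with $\eta N^2<1-2\epsilon$.

List the joint outcomes of coins $3,\dots,g$ as $v_0,\dots,v_J$, in such a way that consecutive outcomes differ in exactly one coin (a Gray code). To define $P$, choose $j\in\{0,\dots,J\}$ uniformly, and let all $N$ tosses of each of these coins agree with $v_j$. Given $j$, generate the first two coins as follows.

- If $j<J$ is even, coin 1 always shows heads, and the tosses of coin 2 are independent with probability $t_j$ of heads.
- If $j<J$ is odd, do the same with the two coins interchanged.
- If $j=J$, then with probability $\eta$ both coins always show heads. Otherwise each shows exactly one head, at independent uniform positions.

This probability is partially exchangeable. Let $V_j$ be the event that the sampled tosses of coins $3,\dots,g$ equal $v_j$. For $a,b\in\{0,1,2\}$, let $Y_{ab}$ be the event that the first $a$ tosses of coin 1 and the first $b$ tosses of coin 2 are heads.

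Suppose that an $\infty$-model $\mathcal D'$ satisfies $\underline P_{\mathcal D'}(A|E)\ge P(A|E)-\epsilon$ for all $A$ and $E$ as in the statement. Apply Proposition 2 to the sure event, pick one of the resulting measures $\nu$, and let $Q(f):=\int\mathrm{Mn}(f)\,d\nu$. Then $Q$ is non-negative on $\mathcal D'$. Since $\mathbb I_E(\mathbb I_A-\mu)\in\mathcal D'$ for all $\mu<P(A|E)-\epsilon$, we get
$$Q(A\cap E)\ge\big(P(A|E)-\epsilon\big)Q(E). \tag{A.1}$$
Writing $y$ and $z$ for the chances of heads of the first two coins, we also have
$$Q(V_j\cap Y_{ab})=\int y^az^b\,d\nu_j,\qquad\text{where }d\nu_j:=\mathrm{Mn}(\mathbb I_{V_j})\,d\nu.$$
For fixed $j$, the four integrals with $a,b\in\{1,2\}$ are either all positive or all zero. Call $j$ *reached* if they are positive.

The index $0$ is reached. To see this, reveal coins $3,\dots,g$ one at a time, followed by the first tosses of coins 1 and 2. The outcomes that make up $V_0\cap Y_{11}$ have successive conditional $P$-probabilities $1/2,\dots,1/2,1,t$. All of these exceed $\epsilon$, so (A.1) gives $Q(V_0\cap Y_{11})>0$.

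Now suppose that $j<J$ is reached. If $j<J-1$, let $Y:=Y_{12}$ for even $j$ and $Y:=Y_{21}$ for odd $j$, so that
$$P(Y|V_j)=t_j^2=t_{j+1}=P(Y|V_{j+1}).$$
If $j=J-1$, let $Y:=Y_{11}$, so that $P(Y|V_j)=t_{J-1}\le N^{-2}\le P(Y|V_J)$.

In both cases, $E:=(V_j\cup V_{j+1})\cap Y$ is an observation that leaves exactly one of the coins $3,\dots,g$ unobserved. It has positive probability under both $P$ and $Q$. Given $E$, the unobserved coin agrees with $v_{j+1}$ with $P$-probability at least $1/2$. Hence (A.1) gives $Q(V_{j+1}\cap Y)>0$, and $j+1$ is reached.

By induction, $J$ is reached. Put $q_{ab}:=Q(V_J\cap Y_{ab})$, so that $q_{11}>0$. By construction,
$$P(Y_{21}|V_J\cap Y_{20})=1\quad\text{and}\quad P(Y_{21}|V_J\cap Y_{11})\le\eta N^2.$$
Apply (A.1) to the first of these predictions and to the complement of the second. This yields
$$(1-\epsilon)q_{20}\le q_{21}\le(\epsilon+\eta N^2)q_{11}<(1-\epsilon)q_{11}.$$
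So $q_{20}<q_{11}$, and likewise $q_{02}<q_{11}$. But then $\int(y-z)^2\,d\nu_J=q_{20}+q_{02}-2q_{11}<0$, a contradiction. The bound on $N^*(\epsilon)$ follows by considering $\mathcal D_P$. □

**Proof of Theorem 4.** Let $n\le N<\epsilon^{-r^J/2}$. Choose $t\in(\epsilon,1/2]$ with $t^{r^J}\le N^{-2}$, and put $t_j:=t^{r^j}$.

Select a *base* category in each group, and call the other categories $x_1,\dots,x_{d-1},z$. There are $J+1$ vectors in $\mathbb Z_{\ge0}^{d-1}$ whose components sum to $r$. List them as $a^0,\dots,a^J$, with $a^J=(r,0,\dots,0)$. Let $E_j$ be an observation that fixes $r$ variables, all among the first $r$ of their groups, and gives $a^j_l$ of them the value $x_l$, for each $l$.

We define partially exchangeable probabilities $P_0,\dots,P_J$ on $\Omega_N$.

- For $j<J$, place $a^j_l$ copies of each $x_l$ at uniformly random distinct positions in the appropriate groups. Give each remaining position in the group of $z$ the value $z$ with probability $t_j$, independently.
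- For $j=J$, place $r+1$ copies of $x_1$ and one copy of $z$ at uniformly random distinct positions in the appropriate groups.

In both cases, all positions still empty receive their base category.

We have $P_j(E_j)>0$. We also have $P_j(E_k)=0$ for $k\ne j$, because $E_k$ requires more copies of some $x_l$ than $P_j$ provides. Let $P$ be the mixture of the $P_j$ with weights proportional to $1/P_j(E_j)$. Then all $E_j$ have the same positive probability, and $P(\cdot|E_j)=P_j(\cdot|E_j)$.

For $1\le b\le r$, let $F_b$ be the event that variables $r+1,\dots,r+b$ in the group of $z$ all equal $z$. For $x,x'\in\{x_1,z\}$, let $A_{xx'}$ be the event that variable $r+1$ in the group of $x$ equals $x$ and variable $r+2$ in the group of $x'$ equals $x'$. These events concern the sample only, and
$$P(F_b|E_j)=t_j^b\quad(j<J),\qquad P(A_{x_1z}|E_J)\ge N^{-2}\ge t_J,$$
$$P(A_{x_1x_1}|E_J)=P(A_{zz}|E_J)=0.$$

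Suppose that $\operatorname{dist}(\mathcal D_P,\mathcal D')\le\epsilon$ for an $\infty$-model $\mathcal D'$. For $A,B\subseteq\Omega$, write $B\preceq A$ if $\mathbb I_A-\mu\mathbb I_B\in\mathcal D'$ for some $\mu>0$. By coherence, this relation is transitive. It has two further properties.

(a) For non-empty $E$, we have $E\preceq E\cap F$ if and only if $\underline P_{\mathcal D'}(F|E)>0$.

(b) If $P(A)>0$ and $P(A)\ge P(B)$, then $B\preceq A$.

Property (a) is immediate from the definitions. For (b), note that $\underline P_{\mathcal D'}(A|A\cup B)\ge1/2-\epsilon>0$. Hence $\mathbb I_A-\mu\mathbb I_{A\cup B}\in\mathcal D'$ for some $\mu>0$, and $\mathbb I_A-\mu\mathbb I_B$ dominates this gamble.

To start the induction, observe that $\underline P_{\mathcal D'}(F_1|E_0)\ge t-\epsilon>0$. Suppose that $\underline P_{\mathcal D'}(F_1|E_j)>0$ for some $j<J$. Proposition 2 and Jensen's inequality give
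$$\underline P_{\mathcal D'}(F_r|E_j)\ge\underline P_{\mathcal D'}(F_1|E_j)^r>0.$$
Let $F:=F_1$ if $j+1<J$, and $F:=A_{x_1z}$ otherwise. Since $P(F_r|E_j)=t_{j+1}\le P(F|E_{j+1})$, properties (a) and (b) give
$$E_{j+1}\preceq E_j\preceq E_j\cap F_r\preceq E_{j+1}\cap F.$$
Thus $\underline P_{\mathcal D'}(F|E_{j+1})>0$. By induction, $\underline P_{\mathcal D'}(A_{x_1z}|E_J)>0$. Fix $\nu\in\mathcal M_{E_J}$; then $\int\theta_{x_1}\theta_z\,d\nu>0$.

Finally, let $x\in\{x_1,z\}$, and put $A:=E_J\cap A_{x_1z}$ and $A':=E_J\cap A_{xx}$. The gamble $f:=(1+\mathbb I_A-\mathbb I_{A'})/2$ takes values in $[0,1]$ and has $P(f|A\cup A')=1$. Hence $\underline P_{\mathcal D'}(f|A\cup A')>1/2$. It follows that $\mathbb I_A-\mathbb I_{A'}-\mu\mathbb I_{A\cup A'}\in\mathcal D'$ for some $\mu>0$, and therefore
$$(1-\mu)\mathbb I_A-\mathbb I_{A'}\in\mathcal D'. \tag{A.2}$$
By Proposition 2,
$$\int\theta_x^2\,d\nu\le(1-\mu)\int\theta_{x_1}\theta_z\,d\nu<\int\theta_{x_1}\theta_z\,d\nu.$$
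Adding these inequalities for the two choices of $x$ gives $\int(\theta_{x_1}-\theta_z)^2\,d\nu<0$, a contradiction. □

**Proof of Proposition 5.** Put $t:=2\epsilon$ and $b:=\lfloor(n-7)/4\rfloor$, and let $n\le N\le t^{-b}$. Choose distinct $o,z\in\mathcal X_1$. Under $P$, every group but the first is constant. With probability $1/2$, the first group contains a single $z$, at a uniform position, and equals $o$ elsewhere. With probability $1/2$, its variables are independent, equal to $o$ with probability $t$ and to $z$ otherwise.

For $0\le j\le n-2$, define
$$B_j:=\{X_{11}=X_{12}=z,\ X_{1l}\ne z\text{ for }3\le l\le j+2\},$$
and let
$$A:=\{X_{12}=z,\ X_{1l}\ne z\text{ for }3\le l\le n\}.$$
Then $P(B_j)=(1-t)^2t^j/2$ and $P(A)\ge1/(2N)\ge P(B_b)$.

Suppose that an $\infty$-model is within $\epsilon$ of $\mathcal D_P$, and define $\nu$ and $Q$ as in the proof of Theorem 3. Inequality (A.1) now holds for all events in the sample, provided that the conditioning event has positive $P$-probability. Applying it to events and to their complements, we find that
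$$Q(B_0)\ge\tfrac13,\qquad \epsilon Q(B_j)\le Q(B_{j+1})\le3\epsilon Q(B_j),\qquad Q(A)\ge\tfrac13Q(A\cup B_b).$$
Consequently $Q(A)\ge\epsilon^b/9\ge\epsilon^{b+1}$. Jensen's inequality gives
$$\epsilon^{2b+2}\le Q(A)^2\le\int\theta_z^2(1-\theta_z)^{2n-4}\,d\nu\le Q(B_{n-2})\le(3\epsilon)^{n-2}\le\epsilon^{(n-2)/2}.$$
Hence $b\ge(n-6)/4$, which contradicts the definition of $b$. □

**Proof of Proposition 6.** Let $\mathcal B$ be the cone of those functions on $\Sigma_G$, including $0$, that are given by a polynomial with non-negative coefficients. Define
$$\mathcal E_j:=\Big\{\sum_{m\in A_j}c_m\theta^m:\sum_{m\in C_j}c_mq(m)>0\Big\},\qquad \mathcal E:=\bigcup_{j=1}^k\mathcal E_j.$$
Since $\mathcal E_j+\mathcal E_{j'}\subseteq\mathcal E_{\min\{j,j'\}}$, the set
$$\mathcal H:=(\mathcal E+\mathcal B)\cup(\mathcal B\setminus\{0\})$$
is closed under addition and positive scaling. It contains all monomials. If it contained $0$, we would have $-h\in\mathcal B$ for some $j$ and some $h\in\mathcal E_j$. This contradicts Lemma 10, applied to $A_j$ and $q\mathbb I_{C_j}$. So $\mathcal H$ is Bernstein coherent, and Theorem 1 provides an $\infty$-model $\mathcal D'$.

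Let $j$ be the index for which $B^\circ=B\cap T^{-1}(C_j)$. For every real $\mu$, the polynomial
$$\mathrm{Mn}(\mathbb I_B(f-\mu))=\sum_{\omega\in B}(f(\omega)-\mu)\theta^{T(\omega)}$$
involves only count vectors in $A_j$. If $\mu$ is smaller than the right-hand side of (4), it belongs to $\mathcal E_j\subseteq\mathcal H$. If $\mu$ is larger, its negative belongs to $\mathcal E_j$, so it is not itself in $\mathcal H$. This proves (4). □

**Lemma 10.** *Suppose that $h=\sum_{m\in A}c_m\theta^m$, with $\emptyset\ne A\subseteq\mathcal N$, agrees on $\Sigma_G$ with a polynomial whose coefficients are non-negative. Then $\sum_{m\in A}c_mq(m)\ge0$ for every admissible function $q$ on $A$.*

**Proof.** Put $\sigma_i:=\sum_{x\in\mathcal X_i}\theta_x$. Multiply each term of the polynomial with non-negative coefficients by suitable powers of the $\sigma_i$, so that it becomes homogeneous of degree $n_i+b$ in each group $i$, for some large $b$. The result agrees with $h\prod_i\sigma_i^b$ on $\Sigma_G$. By homogeneity the two agree on the positive orthant, so they are the same polynomial. Thus $h\prod_i\sigma_i^b$ has non-negative coefficients.

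It suffices to treat a function of the form (3), with $S=\{m\in A:m_Z=a\}$. View $h\prod_i\sigma_i^b$ as a polynomial in the variables $\theta_x$, $x\in Z$. Because $a$ is minimal, the coefficient of $\prod_{x\in Z}\theta_x^{a_x}$ is
$$\Big(\sum_{m\in S}c_m\prod_{x\notin Z}\theta_x^{m_x}\Big)\prod_{i\in G}\Big(\sum_{x\in\mathcal X_i\setminus Z}\theta_x\Big)^b.$$
At $\theta_x=u_x$ this expression is non-negative and the product over $G$ is positive. Hence the first factor is non-negative. □

**Proof of Theorem 7.** Put $\delta:=\epsilon/(12|\Omega|)$ and $\eta:=\epsilon/3$.

We first approximate $\mathcal D_P$, where $P$ is a strictly positive partially exchangeable probability on $\Omega_N$. Apply Lemma 11 to $\mathcal N$, then to what remains after removing the resulting set $C$, and so on. This produces layers and a positive function $q$ as in Proposition 6. Let $\mathcal D'_P$ be the corresponding $\infty$-model.

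Fix $f:\Omega\to[0,1]$ and $B\ne\emptyset$. By Lemma 11(iii), $P(B\setminus B^\circ)\le|\Omega|\delta P(B^\circ)$, so
$$|P(f|B)-P(f|B^\circ)|\le|\Omega|\delta.$$
By Lemma 11(ii), the normalised weight of each $\omega\in B^\circ$ in (4) is at least $(1-2M\delta)(1-\delta)P(\omega|B^\circ)$. Hence (4) differs from $P(f|B^\circ)$ by at most $(2M+1)\delta\le3|\Omega|\delta$. We conclude that
$$\operatorname{dist}(\mathcal D_P,\mathcal D'_P)\le4|\Omega|\delta=\eta. \tag{A.3}$$

Now let $\mathcal D$ be any $N$-model. Let $\mathcal F$ be the finite set of gambles on $\Omega$ with values in $\eta\mathbb Z\cap[0,1]$. Let $\mathcal A\subseteq\mathcal D$ consist of the indicators of the points of $\Omega_N$, together with the gambles
$$\mathbb I_B\big(f-\underline P_{\mathcal D}(f|B)+\eta\big),\qquad f\in\mathcal F,\ \emptyset\ne B\subseteq\Omega.$$
Fix one such pair $(f_0,B_0)$, and put $h_0:=\mathbb I_{B_0}(f_0-\underline P_{\mathcal D}(f_0|B_0)-\eta)\notin\mathcal D$.

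We claim that some linear functional $P$ on the gambles on $\Omega_N$ is positive on $\mathcal A$, vanishes on $\mathcal I$, and has $P(h_0)\le0$. Otherwise, Motzkin's transposition theorem [17] gives
$$\sum_{h\in\mathcal A}\alpha_hh+h'=\beta h_0,$$
with $h'\in\mathcal I$, $\beta\ge0$, and coefficients $\alpha_h\ge0$ that are not all zero. The left-hand side belongs to $\mathcal D$ and the right-hand side does not. This proves the claim.

After normalisation, $P$ is a strictly positive partially exchangeable probability. It satisfies $P(f|B)>\underline P_{\mathcal D}(f|B)-\eta$ for all $f\in\mathcal F$ and $B\ne\emptyset$, and also $P(f_0|B_0)\le\underline P_{\mathcal D}(f_0|B_0)+\eta$.

Choose such a $P$ for each pair $(f_0,B_0)$, and let $\mathcal D'$ be the intersection of the finitely many models $\mathcal D'_P$. This is an $\infty$-model, and its conditional lower previsions are the minima of theirs. By (A.3), they are within $2\eta$ of those of $\mathcal D$ on $\mathcal F$.

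For an arbitrary $f:\Omega\to[0,1]$, choose $f'\in\mathcal F$ with $f'\le f\le f'+\eta$. Replacing $f'$ by $f$ increases each of the two conditional lower previsions by an amount in $[0,\eta]$. Therefore $\operatorname{dist}(\mathcal D,\mathcal D')\le3\eta=\epsilon$. □

**Lemma 11.** *Let $0<\delta\le1/(12|\Omega|)$ and $N\ge\delta^{-\Lambda}$. Let $P$ be a strictly positive partially exchangeable probability on $\Omega_N$, and let $p(m)$ be the probability of any one sample outcome with count vector $m$. For every non-empty $A\subseteq\mathcal N$, there are a non-empty $C\subseteq A$ and an admissible function $q$ on $A$ such that*

(i) *$q=0$ on $A\setminus C$;*

(ii) *$(1-2M\delta)p(m)\le q(m)\le p(m)/(1-\delta)$ for all $m\in C$;*

(iii) *$p(m')\le\delta p(m)$ for all $m\in C$ and $m'\in A\setminus C$.*

**Proof.** The conclusions are invariant under scaling $p$ and $q$ by the same factor, so we may assume that $\max_Ap=1$. Conditioning on the count vector $u$ of the whole population gives
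$$p(m)=\sum_uw_u\prod_{x\in K}(u_x)_{m_x},\qquad w_u\ge0, \tag{A.4}$$
where $(v)_k:=v(v-1)\cdots(v-k+1)$ and the normalising constants are absorbed in $w_u$. If $n_i=1$, the product is linear in $(u_x)_{x\in\mathcal X_i}$. By splitting terms, we may therefore assume that $u_x\in\{0,N\}$ for all categories of such groups.

*Step 1: counting strata.* Let $\Pi$ be the set of numbers $\min_Sp$, where $S$ ranges over all strata of $A$ with at least two elements. We show that $|\Pi|\le W$. Clearly $|\Pi|\le M$.

Any $Z$ as in Definition 3 has $|Z|\le d$. If $|Z|=d$, then $m_Z$ determines $m$, and all $Z$-strata are singletons. So suppose that $|Z|\le d-1$. For $Z=\emptyset$ there is one stratum. Otherwise, the minimal vectors $a$ form an antichain in $\{0,\dots,\bar n\}^Z$, so each is determined by its first $|Z|-1$ components. In either case there are at most $(\bar n+1)^{\max\{d-2,0\}}$ strata for this $Z$. There are at most $2^{|K|}\le4^d$ choices of $Z$, which gives the bound.

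*Step 2: choosing the cut.* We find an integer $1\le L\le M(\kappa+1)^W$ such that

(a) no value of $p$ on $A$ lies in $[\delta^L,\delta^{L-1})$;

(b) no element of $\Pi$ lies in $[\delta^{\kappa L},\delta^{L-1})$.

Start with $L=1$. If (a) fails, replace $L$ by $L+1$. Otherwise, if (b) fails, replace $L$ by $\kappa L+1$. After either move, the offending value is at least the new $\delta^{L-1}$, so it never offends again. There are thus at most $M-1$ moves of the first kind and $W$ of the second. Each move of the second kind multiplies $L$ by at most $\kappa+1$, so the procedure stops within the stated range.

Put $\rho:=\delta^L$ and $C:=\{m\in A:p(m)\ge\delta^{L-1}\}$. Then $C$ is non-empty, and (a) implies (iii).

*Step 3: separating rare and frequent categories.* Let $\lambda_j:=\rho^{(s+1)^j}$ for $0\le j\le e+1$, and fix $u$. Consider the $e+1$ disjoint intervals $[\lambda_{j+1},\lambda_j)$. The largest frequency $u_x/N$ in each group is at least $1/|\Omega|\ge\rho$, so it lies in none of them. Neither do the frequencies in groups with $n_i=1$. Only $e$ frequencies remain, so one of the intervals contains no frequency at all.

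Write this interval as $[\lambda^{s+1},\lambda)$, where $\lambda=\lambda(u)\in[\lambda_e,\rho]$, and put
$$Z=Z(u):=\{x\in K:u_x<N\lambda^{s+1}\}.$$
Then $Z$ omits a category of each group, and $u_x\ge N\lambda$ for all $x\notin Z$. Define
$$\phi_u(m):=w_u\prod_{x\in Z}(u_x)_{m_x}\prod_{x\notin Z}u_x^{m_x}.$$
Since $\Lambda\ge L\kappa\ge L(s+1)^e+3$ and $s\le|\Omega|\le1/\delta$, we have $N\lambda\ge\delta^{-3}\ge s^2/\delta$. Consequently
$$1\ge\prod_{x\notin Z}\frac{(u_x)_{m_x}}{u_x^{m_x}}\ge1-\frac{1}{N\lambda}\sum_{x\notin Z}\binom{m_x}{2}\ge1-\delta.$$
Comparing with (A.4), we obtain
$$p(m)\le\sum_u\phi_u(m)\le\frac{p(m)}{1-\delta}\qquad\text{for all }m\in A. \tag{A.5}$$

We also need to compare different count vectors. Suppose that $m,m'\in A$ and $m'_Z\le m_Z$, and let $k:=\sum_{x\in Z}(m_x-m'_x)$. Then
$$\prod_{x\in Z}(u_x)_{m_x}\le(N\lambda^{s+1})^k\prod_{x\in Z}(u_x)_{m'_x}.$$
The product $\prod_{x\notin Z}u_x^{m'_x}$ has $k$ more factors than $\prod_{x\notin Z}u_x^{m_x}$. All factors lie in $[N\lambda,N]$, and in each product at most $s$ of them differ from $N$. Therefore
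$$\prod_{x\notin Z}u_x^{m_x}\le N^{-k}\lambda^{-s}\prod_{x\notin Z}u_x^{m'_x}.$$
Together, these inequalities give
$$\phi_u(m)\le\lambda^{(s+1)k-s}\phi_u(m'). \tag{A.6}$$

*Step 4: discarding negligible terms.* Say that $u$ is *kept at* $m\in A$ if $m$ belongs to a $Z(u)$-stratum of $A$ that is contained in $C$. Define
$$q(m):=\sum_{u\text{ kept at }m}\phi_u(m).$$
On a $Z(u)$-stratum, the product $\prod_{x\in Z(u)}(u_x)_{m_x}$ is a non-negative constant. Hence $q$ is admissible. Property (i) holds by construction, and the upper bound in (ii) follows from (A.5).

Let $m\in C$, and suppose that $u$ is not kept at $m$. We claim that there is an $m'\in A$ with
$$\phi_u(m)\le\rho\,\frac{\phi_u(m')}{p(m')}. \tag{A.7}$$
If $m_Z$ is not minimal, choose $m'\in A$ with $m'_Z\le m_Z$ and $m'_Z\ne m_Z$. Then (A.6), with $k\ge1$, gives $\phi_u(m)\le\lambda\phi_u(m')$. This implies (A.7), because $\lambda\le\rho$ and $p(m')\le1$.

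If $m_Z$ is minimal, its stratum $S$ contains $m\in C$ and also an element outside $C$. Let $m'$ minimise $p$ on $S$. Then $p(m')\in\Pi$ and $p(m')<\delta^{L-1}$. By (b),
$$p(m')<\rho^\kappa=\lambda_{e+1}\le\lambda^{s+1}.$$
So $\lambda^{-s}\le\rho/p(m')$, and (A.6), with $k=0$, again gives (A.7).

Summing (A.7) over all $u$ that are not kept at $m$, and using (A.5), we find that
$$\sum_{u\text{ not kept at }m}\phi_u(m)\le\rho\sum_{m'\in A}\frac{\sum_u\phi_u(m')}{p(m')}\le2M\rho\le2M\delta\,p(m).$$
With the first inequality in (A.5), this proves the lower bound in (ii). □

**Proof of Theorem 8.** For $\epsilon<1/2$, Theorem 7 gives $N^*(\epsilon)\le(24|\Omega|/\epsilon)^\Lambda$, and hence
$$\ell(\epsilon)\le(6+\log_2|\Omega|)\,M(\kappa+1)^{W+1}. \tag{A.8}$$

In case (i), we have $|\Omega|=2^{g+2}$, $W\le M=9\cdot2^{g-2}$ and $\kappa=125$. So (A.8) gives $\log\ell(\epsilon)=O(2^g)$. Theorem 3 gives $\log_2\ell(\epsilon)\ge2^{g-2}-3\ge2^g/16$.

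In case (ii), we have $\log|\Omega|=O(n)$, $M\le(n+1)^d$, $\kappa=(gn+1)^{d+1}$ and $W=O(n^{\max\{d-2,0\}})$. The upper bounds follow from (A.8). For $d\ge3$, Theorem 4 gives $\log\ell(\epsilon)\ge J\log r-\log2$, which is of order $n^{d-2}\log n$. For $d\le2$, Proposition 5 and the inequality $2\epsilon\le\sqrt\epsilon$ give $\ell(\epsilon)\ge\frac12\lfloor(n-7)/4\rfloor$. □

**Proof of Proposition 9.** Suppose that $d=1$. Then the conclusion of Lemma 10 holds for every $h=\sum_{m\in A}c_m\theta^m$ that is non-negative on $\Sigma_G$. Indeed, $h$ is non-negative on the positive orthant by homogeneity, and $|Z|\le1$. For a function of the form (3), the sum in question is $h(u)$ if $Z=\emptyset$. If $Z=\{x\}$, it is the limit of $h/\theta_x^{a_x}$ as $\theta_x\downarrow0$, with the other variable fixed at its value in $u$. Both are non-negative.

We may therefore take $\mathcal B$ in the proof of Proposition 6 to be the cone of all non-negative polynomial functions. The resulting models are ordinary, and so is their intersection in the proof of Theorem 7.

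Suppose that $d\ge2$. Select a base category in each group, and two distinct non-base categories $x$ and $z$. Let $P$ place one copy of each at uniformly random distinct positions in the appropriate groups, with base categories everywhere else. Define $A_{xz}$, $A_{xx}$ and $A_{zz}$ as in the proof of Theorem 4, using variables $1$ and $2$ instead of $r+1$ and $r+2$. The first of these events has positive probability, and the other two have probability zero.

If $\operatorname{dist}(\mathcal D_P,\mathcal D')<1/2$, the argument leading to (A.2) shows that $\mathbb I_{A_{xz}}-\mathbb I_{A_{xx}}$ and $\mathbb I_{A_{xz}}-\mathbb I_{A_{zz}}$ belong to $\mathcal D'$. The polynomial representation of $\mathcal D'$ then contains $-(\theta_x-\theta_z)^2$. If $\mathcal D'$ were ordinary, this representation would also contain $(\theta_x-\theta_z)^2$, and hence $0$, which is impossible. □
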